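\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,enumerate,cite}
\allowdisplaybreaks
\newcommand{\EL}{\mathcal{L}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\fin}{\hfill$\square$}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assu}{Assumption}
\newtheorem{defn}{Definition}

\begin{document}

\title{A critical exponent for stochastic $\EL_p$ string stability of linear predecessor-following platoons under common packet losses}
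\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which $p$ a platoon with packet losses is $\EL_p$ string stable in expectation. The platoon is the homogeneous linear one of Maass, Vargas, Peters and Yuz. Each vehicle runs a stabilising PD controller and holds the last acceleration command received from its predecessor; all links transmit at the same Poisson times and suffer the same i.i.d.\ losses. We identify a critical exponent $p^*$, given by the moment Lyapunov exponents of a family of five-dimensional systems. The platoon is string stable for $1\le p<p^*$, whereas for $p>p^*$ its gains grow geometrically along a subsequence of vehicles. The case $p=p^*$ is left open except for $p=2$, where we obtain a necessary and sufficient $\mathcal{H}_2$ condition. For finite $p$, the required rate of successful transmissions is of order $p$ for short time headways, is asymptotic to an explicit multiple of $h^{-2}$ as the headway $h$ tends to zero, and is arbitrarily small for long headways.
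\end{abstract}

\begin{IEEEkeywords}
Vehicle platooning, Stochastic string stability, Packet dropouts, Moment Lyapunov exponents.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{ooperative} adaptive cruise control (CACC) lets vehicles drive at short distances by passing acceleration commands over a wireless link. Such a design is useful only if disturbances remain bounded however many vehicles they travel through, a property known as string stability \cite{swaroop,feng}. Its input-output version, $\EL_p$ string stability \cite{ploeg}, constrains energies when $p=2$ and gives more weight to peaks as $p$ increases. The choice of $p$ matters when packets are lost at random, because a long outage may be too rare to affect the energy and still dominate the peaks.

Simulations have shown that packet losses can destroy string stability \cite{vargas18}. The analytical work concentrates on the first two moments. Mean and covariance dynamics under random delays are used in \cite{qin-its}, and in \cite{qin-trc} for long chains and rings. The design in \cite{acciani} makes the average dynamics string stable and then reduces the variance. Necessary and sufficient conditions are known for internal mean square stability over lossy channels \cite{gordon}, and for string stability of the mean and variance over additive noise channels \cite{vargas24}. Sufficient $\EL_2$ conditions for event-triggered platoons appear in \cite{li} and, for random delays, in the recent paper \cite{aguilera}.

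The closest work is that of Maass, Vargas, Peters and Yuz \cite{maass}. They model the platoon as a stochastic hybrid system, define $\EL_p$ string stability in expectation, and study it by a small-gain argument. For the linear platoon, their explicit result \cite[Theorem 2]{maass} states that the property holds for $p=2$ if
\begin{equation}\label{eq:old}
\alpha\lambda>\overline{\gamma}_x+1/h .
\end{equation}
Here $\lambda$ is the transmission rate, $\alpha$ the success probability, $h$ the time headway, and $\overline{\gamma}_x$ an assumed bound, uniform in the platoon length, on an $\mathcal{H}_\infty$ norm of the vehicle subsystem. No converse is given there. We are not aware of an earlier result that locates the string stability boundary of this model for any $p$.

We work with the linear platoon and the network of \cite[Theorem 2]{maass}, recalled in Assumptions \ref{as:veh} and \ref{as:net}. Our contributions are as follows.

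$(i)$ We find an exponent $p^*\in[0,\infty]$ such that the platoon is $\EL_p$ string stable in expectation for $1\le p<p^*$ and is not for $p>p^*$. For finite $p>p^*$ we also obtain the exact exponential growth rate of the gains. The result covers all real $p$, including those for which the moments obey no closed equations.

$(ii)$ For $p=2$ we replace \eqref{eq:old} by a condition that is necessary and sufficient, boundary cases included. For $p\ne2$ we do not decide the case $p=p^*$.

$(iii)$ We bound the required rate $\alpha\lambda$ explicitly. If $k_ph^2<2$, where $k_p$ is the proportional gain, it lies between two constant multiples of $p$, and no rate gives $\EL_\infty$ string stability. For each finite $p$ it is asymptotic to $\eta^*/h^2$ as $h\to0$, with $\eta^*$ independent of $p$. For large $h$, every positive rate suffices for every finite $p$.

Several tools are borrowed. Transforming along the string goes back to \cite{melzer}. Moment Lyapunov exponents, their discrete-time version and the associated norms are studied in \cite{arnold,protasov,ogura}. Critical moment orders are familiar from Kesten's theory \cite{kesten} and occur in estimation under packet losses \cite{pezzutto}, where they concern growth in time. In our setting each fixed vehicle has a finite gain for every $p$, and the transition appears only as the platoon grows. The Green's function estimate follows the method used for difference schemes \cite{thomee}.

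\textbf{Notation:} $\DD$ is the open unit disc of $\CC$, $\TT$ is the unit circle, and $j^2=-1$. The Euclidean norm and its induced matrix norm are written $|\cdot|$. For a list $\mathbf{y}=(y_i)$, let $|\mathbf{y}|_{\ell_p}\coloneqq(\sum_i|y_i|^p)^{1/p}$. For a random vector or matrix $X$, let $|X|_p\coloneqq(\E|X|^p)^{1/p}$. For a random signal $f$, $\norm{f}_{\EL_p[0,T]}$ is the norm of a sample path, while
\[
\norm{f}_{p,T}\coloneqq\Big(\E\int_0^T|f(t)|^p\dd t\Big)^{1/p},\qquad \norm{f}_p\coloneqq\norm{f}_{p,\infty}.
\]
Essential suprema are used when $p=\infty$. Convolution on $[0,\infty)$ is denoted by $*$. The positive constants $C,c$ may change from line to line, and never depend on the platoon length or the vehicle index.

\section{Problem setting}\label{sec:setting}
\subsection{Vehicles and controllers}
There are $N\ge2$ identical vehicles. The state $x_i\coloneqq(\xi_i,v_i,a_i,u_i)$ of vehicle $i$ consists of its spacing error, velocity, acceleration and commanded acceleration. With a constant time headway and the CACC law of \cite{ploeg,maass},
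\begin{equation}\label{eq:veh}
\begin{aligned}
\dot\xi_i&=v_{i-1}-v_i-ha_i,\quad \dot v_i=a_i,\quad \tau\dot a_i=u_i-a_i,\\
h\dot u_i&=-u_i+k_p\xi_i+k_d\dot\xi_i+\hat u_{i-1}.
\end{aligned}
\end{equation}
The signal $\hat u_{i-1}$ is the last value of $u_{i-1}$ received by vehicle $i$. Vehicle $1$ follows a virtual leader, with $\hat u_0=u_0$, and $w\coloneqq(v_0,u_0)$ is a deterministic input. We write
\begin{gather*}
H(s)\coloneqq hs+1,\qquad D(s)\coloneqq\tau s^3+s^2+k_ds+k_p,\\
S(s)\coloneqq s^2(\tau s+1)/D(s).
\end{gather*}
The following is the usual network-free design condition. It makes $D$ Hurwitz.
\begin{assu}\label{as:veh}
$h,\tau,k_p>0$ and $k_d>\tau k_p$.\fin
\end{assu}

\subsection{Stability notion}
Let $e_i\coloneqq\hat u_i-u_i$, $y_i\coloneqq(x_i,e_i)$ and $\mathbf{y}\coloneqq(y_1,\dots,y_N)$. The error $e_N$ affects no vehicle and is kept for uniformity.

\begin{defn}\label{def:ss}
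Let $p\in[1,\infty]$ and $q\coloneqq\min\{p,2\}$. The platoon is \emph{$\EL_p$ string stable in expectation} if there are $K,\gamma\ge0$ such that
\begin{equation}\label{eq:ss}
\E\norm{x_i}_{\EL_p[0,T]}\le K|\mathbf{y}(0)|_{\ell_q}+\gamma\norm{w}_{\EL_p[0,T]}
\end{equation}
for all $N$, all $i\le N$, all $T\ge0$, all $\mathbf{y}(0)$ and all $w\in\EL_p$.\fin
\end{defn}

For $p\ge2$ and zero initial network errors, \eqref{eq:ss} is the inequality of \cite[Definition 1]{maass}. Our positive results allow any initial state and our negative results use the zero state, so for $p\ge2$ both apply to that definition as well. For $p<2$ the Euclidean norm used in \cite{maass} has to be replaced, see Remark \ref{rem:euclid}.

Since $y_i$ does not depend on $N\ge i$, we may regard the string as infinite, with finitely many non-zero initial states. The gain of vehicle $i$ is
\[
\gamma_{p,i}\coloneqq\sup_{T,\,w}\frac{\E\norm{x_i}_{\EL_p[0,T]}}{\norm{w}_{\EL_p[0,T]}}\quad\text{with }\mathbf{y}(0)=0,
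\]
and its growth rate is $g_p\coloneqq\limsup_{i\to\infty}\gamma_{p,i}^{1/i}$. String stability forces $g_p\le1$.

\section{Communication between vehicles}\label{sec:net}
The network is that of \cite{maass} under the sampled-data protocol.
\begin{assu}\label{as:net}
All links transmit at the points of one Poisson process of rate $\lambda>0$. Each transmission succeeds on all links with probability $\alpha\in(0,1]$ and otherwise fails on all links. The outcomes are independent of each other and of the transmission times. Each $\hat u_i$, $i\ge1$, is set to $u_i$ at a success and is constant between successes.\fin
\end{assu}

The successes, which we call \emph{arrivals}, form a Poisson process of rate
\[
\mu\coloneqq\alpha\lambda .
\]
Between arrivals $\dot e_i=-\dot u_i$, and at an arrival every $e_i$ is reset to zero. Solutions are taken right-continuous.

\section{String stability: The critical exponent}\label{sec:main}
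\subsection{Hybrid model and spatial modes}
Let $\bb\coloneqq(0,0,0,0,1)$ and $J\coloneqq I-\bb\bb^\top$. Reading the matrices $F_0,F_1,F_w$ off \eqref{eq:veh}, we can write the platoon as
\[
\PP:\left\{\begin{aligned}
\dot y_1&=F_0y_1+F_ww,\\
\dot y_i&=F_0y_i+F_1y_{i-1},\quad i\ge2,\\
y_i(t)&=Jy_i(t^-)\quad\text{at arrivals}.
\end{aligned}\right.
\]
All vehicles jump together, so we can replace the shift along the string by a number $z\in\CC$. Put $F(z)\coloneqq F_0+zF_1$. The \emph{mode} $\PP_z$ has state $y=(\xi,v,a,u,e)\in\CC^5$, jumps by $J$ at arrivals, and flows according to $\dot y=F(z)y$, that is,
\begin{equation}\label{eq:mode}
\begin{aligned}
\dot\xi&=(z-1)v-ha,\quad \dot v=a,\quad \tau\dot a=u-a,\\
h\dot u&=(z-1)u+ze+k_p\xi+k_d\dot\xi,\quad \dot e=-\dot u .
\end{aligned}
\end{equation}
The upper left $4\times4$ block $A_z$ of $F(z)$ is the network-free mode. Its characteristic polynomial is $(H(s)-z)D(s)/(h\tau)$, so $A_z$ is Hurwitz for $|z|\le1$, $z\ne1$. The transfer functions from $e$ to $u$ and to $\dot u$ are
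\begin{equation}\label{eq:UQ}
U_z(s)\coloneqq\frac{zS(s)}{H(s)-z},\qquad Q_z(s)\coloneqq sU_z(s).
\end{equation}

Let $\Phi_z(t,s)$ be the random transition matrix of $\PP_z$, and $\Phi_z(t)\coloneqq\Phi_z(t,0)$. It is entire in $z$ and satisfies $|\Phi_z(t,s)|\le\ee^{|F(z)|(t-s)}$. Moreover, it is independent of the arrivals up to time $s$ and has the law of $\Phi_z(t-s)$. Expanding $\Phi_z(t,s)=\sum_{n\ge0}G_n(t,s)z^n$ and matching powers of $z$ gives the solution of $\PP$:
\begin{equation}\label{eq:green}
y_i(t)=\sum_{k=1}^iG_{i-k}(t,0)y_k(0)+\int_0^t\! G_{i-1}(t,s)F_ww(s)\dd s .
\end{equation}

The mode $z=1$ never decays, because the whole platoon may travel at any constant speed. In that mode, however, $v$ does not enter the other equations. Let $\Psi_1$ be the $4\times4$ transition matrix of $(\xi,a,u,e)$ in $\PP_1$, and let $\Psi_z\coloneqq\Phi_z$ for $z\ne1$.

\subsection{Main result}
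For $0<p<\infty$, independence makes $t\mapsto|\Phi_z(t)|_p$ submultiplicative. The moment Lyapunov exponent
\[
\sigma_p(z)\coloneqq\lim_{t\to\infty}\frac{\log|\Phi_z(t)|_p}{t}=\inf_{t>0}\frac{\log|\Phi_z(t)|_p}{t}
\]
therefore exists, and it is non-decreasing in $p$. Define $\tilde\sigma_p(z)$ in the same way from $\Psi_z$, and consider the condition
\begin{equation}\label{eq:C}
\tilde\sigma_p(z)<0\quad\text{for all }z\in\TT .
\end{equation}
The \emph{critical exponent} of the platoon is
\[
p^*\coloneqq\sup\{p>0:\ \eqref{eq:C}\text{ holds}\},\qquad\sup\emptyset\coloneqq0 .
\]

\begin{theorem}\label{th:main}
Consider $\PP$ under Assumptions \ref{as:veh} and \ref{as:net}, and let $p\in[1,\infty]$.
\begin{enumerate}[$(i)$]
\item If $p<p^*$, or more generally if $p<\infty$ and \eqref{eq:C} holds, then $\PP$ is $\EL_p$ string stable in expectation. In fact, there are $K,\gamma$ such that
\begin{equation}\label{eq:strong}
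\norm{y_i}_{p,T}\le K|\mathbf{y}(0)|_{\ell_p}+\gamma\norm{w}_{\EL_p[0,T]}
\end{equation}
for all $N$, $i$, $T$, $\mathbf{y}(0)$ and $w$.
\item If $p>p^*$, then $g_p>1$, and $\PP$ is not $\EL_p$ string stable in expectation. If in addition $p<\infty$, then $g_p=1/r_p$, where $r_p\coloneqq\inf\{|z|:\sigma_p(z)\ge0\}\in(0,1)$.
\end{enumerate}
\end{theorem}
\textbf{Proof:} See Appendix \ref{app:main}.\qed

The definition of $p^*$ does not involve $N$. Note also that \eqref{eq:ss} bounds only the first moment of the $\EL_p$ norm, and yet the threshold is set by $p$-th moments. The reason is that a long input gives rare outages many chances to occur (Lemma \ref{lem:avg}). Theorem \ref{th:main} immediately orders the stability notions.

\begin{coro}
Under Assumptions \ref{as:veh} and \ref{as:net}, $\EL_q$ string stability in expectation implies $\EL_p$ string stability in expectation whenever $1\le p<q\le\infty$.\fin
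\end{coro}

\begin{remark}
Definition \ref{def:ss} treats $v_0$ and $u_0$ as unrelated signals. Part $(ii)$ does not depend on this freedom: its proof uses only inputs with $u_0=\tau\ddot v_0+\dot v_0$, which a leading vehicle can produce.\fin
\end{remark}

\begin{remark}\label{rem:euclid}
For $p<2$, inequality \eqref{eq:ss} never holds with $q=2$. Take $w=0$, $v_k(0)=1$ for all $k\le N$, and all other initial values zero. The unit velocity vector is fixed by $\Phi_1(t)=\sum_nG_n(t,0)$, and Cauchy's estimate gives $|G_n(t,0)|\le2^{-n}\ee^{Ct}$. By \eqref{eq:green}, $v_N\ge1/2$ on $[0,cN]$ for large $N$. The left side of \eqref{eq:ss} is then at least of order $N^{1/p}$, while $|\mathbf{y}(0)|_{\ell_2}=N^{1/2}$.\fin
\end{remark}

\section{Explicit conditions on rate and headway}\label{sec:explicit}
We begin with $p=2$. Define the rational function $T_z$ and the number $\rho$ by
\begin{equation}\label{eq:rho}
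T_z(s)\coloneqq\frac{1}{s+\mu+Q_z(s)},\qquad
\rho\coloneqq\sup_{z\in\DD}\mu\norm{T_z}_{\mathcal{H}_2}^2 .
\end{equation}
Here $\norm{T_z}_{\mathcal{H}_2}^2=\frac1{2\pi}\int_{-\infty}^{\infty}|T_z(j\omega)|^2\dd\omega$ if $T_z$ is stable, and the norm is infinite otherwise.

\begin{theorem}\label{th:two}
Under Assumptions \ref{as:veh} and \ref{as:net}, $\PP$ is $\EL_2$ string stable in expectation if and only if $\rho\le1$. In that case \eqref{eq:strong} holds with $p=2$.
\end{theorem}
\textbf{Proof:} See Appendix \ref{app:two}.\qed

\begin{remark}
Our proofs do not use the results of \cite{maass}, and we make no claim on whether \eqref{eq:old} always implies $\rho\le1$. The derivation of \eqref{eq:old} assigns the gain $1/(\mu-L)$ to an error subsystem with growth rate $L$, and for $p=2$ this value is too small in general. Indeed, let $L=0$, $\dot e=1$ and $e(0)=0$. Then $e$ is the time since the last arrival, whose mean square over $[0,T]$ tends almost surely to $2/\mu^2$. The gain is thus at least $\sqrt2/\mu$. Being exact, Theorem \ref{th:two} certifies every platoon for which the conclusion of \cite[Theorem 2]{maass} holds.\fin
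\end{remark}

We now turn to general $p$. For $k=0,1,2$, let $\kappa_k$ be the $\EL_1$ norm of the impulse response of $s^k(\tau s+1)/D(s)$, where the unit impulse present for $k=2$ contributes $1$. These numbers depend only on $\tau,k_p,k_d$. Let also
\[
\beta\coloneqq\sup\{\re s:\ |k_p+k_ds|>|H(s)D(s)|\}.
\]

\begin{theorem}\label{th:rate}
Consider $\PP$ under Assumptions \ref{as:veh} and \ref{as:net}.
\begin{enumerate}[$(i)$]
\item For $p\in[1,\infty)$, $\PP$ is $\EL_p$ string stable in expectation if
\begin{equation}\label{eq:suff}
\alpha\lambda>p\,\big(\kappa_2/h+4\kappa_1/h^2\big).
\end{equation}
\item If $\kappa_1/h+4\kappa_0/h^2<1/2$, then $\PP$ is $\EL_p$ string stable in expectation for all $p\in[1,\infty)$ and all $\mu>0$. For $p=2$, this conclusion also holds if
\begin{equation}\label{eq:free}
\sup_{\omega>0}\frac{|S(j\omega)|}{|H(j\omega)|-1}<\frac12 .
\end{equation}
\item Suppose that $\PP$ is $\EL_p$ string stable in expectation for some $p\in[1,\infty]$. Then, for all $\omega>0$,
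\begin{equation}\label{eq:mean}
h^2(\mu^2+\omega^2)\ge\frac{2\mu\im S(j\omega)}{\omega}+|1-S(j\omega)|^2-1 .
\end{equation}
If moreover $k_ph^2<2$, then $\beta>0$ and $\alpha\lambda\ge p\beta$. In particular, $p$ is then finite.
\end{enumerate}
\end{theorem}
\textbf{Proof:} See Appendix \ref{app:rate}.\qed

Thus the factor $p$ in \eqref{eq:suff} has the right order when $k_ph^2<2$. In contrast with \eqref{eq:old}, which asks for $\alpha\lambda>1/h$ at least, part $(ii)$ puts no lower bound on the rate. The last result describes short headways. Let
\[
\eta^*\coloneqq\sup_{\omega>0}\frac{2\im S(j\omega)}{\omega}=\sup_{\omega>0}\frac{2(k_d-\tau k_p)\omega^2}{|D(j\omega)|^2}.
\]

\begin{theorem}\label{th:small}
Let Assumptions \ref{as:veh} and \ref{as:net} hold, with $\tau,k_p,k_d$ fixed.
\begin{enumerate}[$(i)$]
\item For each $\eta<\eta^*$ there is $h_0>0$ such that, if $h\le h_0$ and $\alpha\lambda\le\eta/h^2$, then $\PP$ is not $\EL_p$ string stable in expectation for any $p\in[1,\infty]$.
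\item For each $\eta>\eta^*$ and $p\in[1,\infty)$ there is $h_0>0$ such that, if $h\le h_0$ and $\alpha\lambda\ge\eta/h^2$, then $\PP$ is $\EL_p$ string stable in expectation.
\end{enumerate}
\end{theorem}
\textbf{Proof:} See Appendix \ref{app:small}.\qed

\section{Numerical example}
We use the values $k_p=0.2$, $k_d=0.7$ and $\tau=0.1$ of \cite{maass}. With $x\coloneqq\omega^2$, on the imaginary axis we have
\begin{gather*}
|D|^2=0.04+0.09x+0.86x^2+0.01x^3,\\
|S|^2=x^2(1+0.01x)/|D|^2,\qquad \im S/\omega=0.68x/|D|^2,\\
|1-S|^2=(0.04+0.49x)/|D|^2 .
\end{gather*}

\subsection{A headway that needs no minimum rate}
Let $h=5$. The value $\overline\gamma_x=0.356$ reported in \cite{maass} turns \eqref{eq:old} into $\alpha\lambda>0.556$. On the other hand, $(1+|H|)^2\le3+1.5|H|^2=4.5+37.5x$, so
\[
\frac{|S|^2}{(|H|-1)^2}\le\frac{(1+0.01x)(4.5+37.5x)}{625|D|^2}\le\frac{150}{625}<\frac14 .
\]
The middle inequality holds because $1.5-24.045x+128.625x^2$ has no real root. By \eqref{eq:free}, the platoon is $\EL_2$ string stable in expectation for \emph{every} $\alpha\lambda>0$. This includes $\lambda=1$, $\alpha=0.5$, which is simulated in \cite{maass} but does not satisfy \eqref{eq:old}.

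\subsection{Shorter headways}
Let $h=1.8$, $\lambda=1$ and $\alpha=0.5$. At $x=0.1$, the left side of \eqref{eq:mean} is $1.134$ and the right side exceeds $1.72$. The instability seen in the simulations of \cite{maass} for these values therefore occurs for every $p$. Since $k_ph^2=0.648<2$, no transmission rate makes this platoon $\EL_\infty$ string stable in expectation. Finally, $\eta^*\approx2.95$, so for each finite $p$ about $2.95/h^2$ arrivals per second are required as $h\to0$.

\section{Conclusion}
For the linear CACC platoon with Poisson transmissions and losses common to all links, one number $p^*$ decides $\EL_p$ string stability in expectation for every $p\ne p^*$, and an $\mathcal{H}_2$ test decides the case $p=2$ completely. The endpoint $p=p^*\ne2$ remains open. Our reduction relies on linearity and on simultaneous updates. Independent links, non-linear vehicles, and transmitted positions and velocities are not treated here and are natural next steps.

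\appendix
\subsection{Preliminary results}\label{app:pre}
In $\PP$ and in $\PP_z$, the held value $\hat u=u+e$ satisfies $\frac{\mathrm{d}}{\mathrm{d}t}\E|\hat u|^p=\mu(\E|u|^p-\E|\hat u|^p)$. Integrating gives
\begin{equation}\label{eq:hold}
\norm{e}_{p,T}\le\mu^{-1/p}|\hat u(0)|+2\norm{u}_{p,T}
\end{equation}
for $1\le p<\infty$, and this bound is clear for $p=\infty$. As $A_0$ is Hurwitz, induction on $i$ shows that $\norm{y_i}_p<\infty$ for every initial state and every $w\in\EL_p$, and that $\gamma_{p,i}\le C^i$. Hence $g_p<\infty$. The event of no arrival in $[0,t]$ gives
\begin{equation}\label{eq:outage}
|\Phi_z(t)|_p\ge\ee^{-\mu t/p}|\ee^{F(z)t}| .
\end{equation}
Throughout, $e^z$ and $u^z$ denote components of the solution $\Phi_z(t)\bb$ of $\PP_z$.

\begin{lemma}\label{lem:basic}
Let $p\in[1,\infty)$.
\begin{enumerate}[(a)]
\item If $\sigma_p<0$ on a compact set, then $|\Phi_z(t)|_p\le C\ee^{-ct}$ uniformly on a neighbourhood of that set.
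\item If $\sigma_p\le0$ on $\DD$, then $\sigma_p\le0$ on $\TT$.
\item For $|z|\le1$, the statements $\norm{e^z}_p<\infty$, $\norm{\Psi_z}_p<\infty$ and $\tilde\sigma_p(z)<0$ are equivalent. The first implies the second for $p=\infty$ too.
\end{enumerate}
\end{lemma}
\textbf{Proof:} (a) Each point of the set has a time $t$ with $|\Phi_z(t)|_p<1$, and this norm is continuous in $z$. Use submultiplicativity and a finite cover.

(b) The map $z\mapsto\Phi_z(t)$ is entire with values in the Banach space normed by $|\cdot|_p$, so $\log|\Phi_z(t)|_p$ is subharmonic. The function $\sigma_p$ is the decreasing limit of $2^{-k}\log|\Phi_z(2^k)|_p$ and is finite by \eqref{eq:outage}. It is therefore subharmonic, and in particular upper semicontinuous. Suppose $\sigma_p(z_0)>0$ with $z_0\in\TT$. On a small circle around $z_0$ we have $\sigma_p\le\frac54\sigma_p(z_0)$, and at least a third of that circle lies in $\DD$. The mean over the circle is at most $\frac56\sigma_p(z_0)$, which contradicts subharmonicity.

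(c) If $z=1$, delete the velocity coordinate throughout; $A_z$ is then Hurwitz in all cases. Let $\norm{e^z}_p<\infty$ with $p\le\infty$. The other components of $\Psi_z(t)\bb$ solve a Hurwitz system driven by $e^z$, so $\norm{\Psi_z\bb}_p<\infty$. Next let $\bar x(t)=\ee^{A_zt}x_0$, with last component $\bar u$. The difference $\Psi_z(t)(x_0,0)-(\bar x(t),0)$ starts at zero and solves the equations of the mode with the forcing $-\bb\dot{\bar u}$. It equals $-\int_0^t\Psi_z(t,s)\bb\dot{\bar u}(s)\dd s$, whose $\norm{\cdot}_p$ norm is at most $\norm{\Psi_z\bb}_p\norm{\dot{\bar u}}_1$ by Minkowski's inequality. Hence $\norm{\Psi_z}_p<\infty$. For $p<\infty$ this gives $|\Psi_z(t)|_p<1$ for some $t$, that is, $\tilde\sigma_p(z)<0$. The latter clearly implies $\norm{e^z}_p<\infty$.\qed

The next lemma is the reason why only one exponent is left undecided. It uses approximate versions of the extremal norms of \cite{protasov}.

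\begin{lemma}\label{lem:strict}
If $1\le q<\infty$ and $\sigma_q\le0$ on $\DD$, then \eqref{eq:C} holds for all $p\in(0,q)$. In particular, $p^*\ge q$.
\end{lemma}
\textbf{Proof:} Fix $z\in\TT$ and write $\Psi=\Psi_z$, $F=F(z)$, deleting the velocity coordinate if $z=1$. By Lemma \ref{lem:basic}(b), $\tilde\sigma_q(z)\le\sigma_q(z)\le0$. For $\vartheta\in(0,1]$ we can thus define a norm $V$ by
\[
V(y)^q\coloneqq\sum_{k\ge0}\ee^{-\vartheta qk}\,\E|\Psi(k)y|^q .
\]
By independence and stationarity, for every integer $n\ge1$,
\begin{equation}\label{eq:V}
\E V(\Psi(n)y)^q\le\ee^{\vartheta qn}V(y)^q .
\end{equation}

Let $\mathcal{A}$ be the linear span of all finite products of matrices $\E\{X\Psi(1)\}$, with $X$ a bounded complex random variable. A linear functional that vanishes on $\mathcal{A}$ vanishes at $\Psi(1)$ almost surely. Hence $\Psi(1)$, and with it every $\Psi(n)$, lies in $\mathcal{A}$ almost surely. By convexity and \eqref{eq:V}, $V(\E\{X\Psi(1)\}y)\le\ee\,|X|_\infty V(y)$. Expanding in a basis of $\mathcal{A}$ made of products of such matrices, we find $C_0$, \emph{independent of $\vartheta$}, such that
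\begin{equation}\label{eq:alg}
V(My)\le C_0|M|V(y)\quad\text{for all }M\in\mathcal{A}.
\end{equation}

Since $J\ee^{Ft}J=J+tJFJ+O(t^2)$, we have $(J\ee^{Fn/k})^k\to\operatorname{diag}(\ee^{A_zn},0)$ as $k\to\infty$. As $A_z$ is Hurwitz, we can fix integers $n,k$ with $|(J\ee^{Fn/k})^k|<1/(2C_0)$. With positive probability, $[0,n]$ contains exactly $k$ arrivals, located as close as we wish to $n/k,2n/k,\dots,n$. So the event $|\Psi(n)|<1/(2C_0)$ has a probability $\delta>0$. Neither $n$ nor $\delta$ depends on $\vartheta$.

For $y\ne0$ let $Z\coloneqq V(\Psi(n)y)/V(y)$. By \eqref{eq:alg}, $Z\le1/2$ with probability at least $\delta$. The function $\varphi(x)\coloneqq\frac pqx^q+1-\frac pq-x^p$ is non-negative on $[0,\infty)$ and strictly decreasing on $[0,1]$. Together with \eqref{eq:V}, this yields
\[
\E Z^p\le\tfrac pq\ee^{\vartheta qn}+1-\tfrac pq-\delta\varphi(1/2).
\]
For small $\vartheta$ the right side is a number $\theta<1$ that does not depend on $y$. By independence, $\E V(\Psi(ln)y)^p\le\theta^lV(y)^p$ for all integers $l\ge1$. Therefore $\tilde\sigma_p(z)<0$.\qed

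The last lemma uses the standard device of extracting the diagonal blocks of an operator by averaging over signs.

\begin{lemma}\label{lem:avg}
If $p\in[1,\infty]$ and $\mathbf{y}(0)=0$, then $\norm{x_i}_p\le\gamma_{p,i}\norm{w}_p$.
\end{lemma}
\textbf{Proof:} Fix $T$ and let $I_k\coloneqq[kT,(k+1)T)$. Let $w_k$ equal $w(\cdot-kT)$ on $I_k$ and zero elsewhere, and let $X_k$ be the response of $x_i$ to $w_k$. Since $X_k$ vanishes before $kT$, the variable $Z_k\coloneqq\norm{X_k}_{\EL_p(I_k)}$ depends only on the arrivals in $I_k$. The $Z_k$ are thus i.i.d., with $|Z_0|_p=\norm{x_i}_{p,T}$.

For signs $\varsigma_0,\dots,\varsigma_{n-1}$, the response to $\sum_k\varsigma_kw_k$ is $\sum_k\varsigma_kX_k$. Multiply this response by $\varsigma_k$ on each $I_k$, which preserves its norm, and average over all signs. The result equals $X_k$ on $I_k$. By convexity, $|(Z_k)_{k<n}|_{\ell_p}$ is at most the average of $\norm{\sum_k\varsigma_kX_k}_{\EL_p[0,nT]}$ over the signs. Taking expectations,
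\[
\E\{n^{-1/p}|(Z_k)_{k<n}|_{\ell_p}\}\le\gamma_{p,i}\norm{w}_p .
\]
The variable in braces tends to $|Z_0|_p$ almost surely. This is the strong law of large numbers if $p<\infty$, and the convergence of i.i.d.\ maxima to the essential supremum if $p=\infty$. Apply Fatou's lemma and let $T\to\infty$.\qed

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}
Steps 1--3 prove $(i)$. In them $p$ is finite and \eqref{eq:C} holds, which by monotonicity is the case if $p<p^*$. Steps 4 and 5 prove $(ii)$.

\emph{Step 1: modes near $z=1$.} Let $\eps\coloneqq z-1$ be small, and use the coordinates
\[
d\coloneqq hv+\xi,\qquad\psi\coloneqq(\xi,\ a-\eps v/h,\ u-\eps v/h,\ e).
\]
This change of variables and its inverse are uniformly bounded. Equations \eqref{eq:mode} become
\begin{gather*}
\dot d=\tfrac{\eps}{h}(d-\psi_1),\qquad\dot\psi_1=-h\psi_2,\\
\dot\psi_2=\tfrac1\tau(\psi_3-\psi_2)-\tfrac{\eps}{h}a,\quad
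\dot\psi_3=\dot u-\tfrac{\eps}{h}a,\quad\dot\psi_4=-\dot u,
\end{gather*}
where $h\dot u=\psi_4+k_p\psi_1-k_dh\psi_2+\eps(u+\psi_4)$. We have $|a|+|u|\le C(|\psi|+|\eps||d|)$. So $\psi$ obeys the flow and jump equations of $\Psi_1$, with a forcing term bounded by $C(|\eps||\psi|+|\eps|^2|d|)$. By \eqref{eq:C}, $|\Psi_1(t)|_p\le C\ee^{-4\zeta t}$ for some $\zeta>0$. The forcing at time $s$ is independent of $\Psi_1(t,s)$, and so
\begin{multline*}
|\psi(t)|_p\le C\ee^{-4\zeta t}|\psi(0)|\\
+C\int_0^t\ee^{-4\zeta(t-s)}\big(|\eps||\psi(s)|_p+|\eps|^2|d(s)|_p\big)\dd s .
\end{multline*}
For small $\eps$, Gronwall's inequality removes the term $|\eps||\psi(s)|_p$ at the cost of replacing $4\zeta$ by $2\zeta$. Define
\[
\nu\coloneqq(\re\eps+|\eps|^2/4)/h,\qquad\bar d(t)\coloneqq\sup_{s\le t}\ee^{-\nu s}|d(s)|_p .
\]
We may assume $\nu\ge-\zeta$, and then
\[
|\psi(t)|_p\le C\ee^{-2\zeta t}|\psi(0)|+C|\eps|^2\ee^{\nu t}\bar d(t).
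\]
Solving the equation for $d$ and inserting this bound,
\begin{align*}
\ee^{-\nu t}|d(t)|_p&\le|d(0)|+\frac{|\eps|}{h}\int_0^t\ee^{-\frac{|\eps|^2(t-s)}{4h}}\ee^{-\nu s}|\psi(s)|_p\dd s\\
&\le|d(0)|+C|\eps||\psi(0)|+C|\eps|\bar d(t).
\end{align*}
The last term can be absorbed when $\eps$ is small. Hence there is $\eps_0>0$ such that, uniformly for $|\eps|\le\eps_0$,
\begin{equation}\label{eq:local}
\begin{aligned}
|d(t)|_p&\le C\ee^{\nu t}\big(|d(0)|+|\eps||\psi(0)|\big),\\
|\psi(t)|_p&\le C\big(\ee^{-2\zeta t}+|\eps|^2\ee^{\nu t}\big)\big(|d(0)|+|\psi(0)|\big).
\end{aligned}
\end{equation}
In particular, $|\Phi_z(t)|_p\le C\ee^{\nu t}$.

\emph{Step 2: the Green's function.} Write $z=\ee^{l+j\theta}$ with $|l|\le1$ and $|\theta|\le\pi$. Then
\[
h\nu=\ee^l-1+\tfrac14(\ee^l-1)^2-\tfrac12\ee^l(1-\cos\theta)\le l+Cl^2-c\theta^2 .
\]
Near the arc $\{z\in\TT:|z-1|\ge\eps_0/2\}$, Lemma \ref{lem:basic}(a) gives uniform exponential decay. Combining the two regions and reducing $c$, we find $l_0>0$ such that
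\[
|\Phi_z(t)|_p\le C\exp\big(t(l/h+Cl^2-c\theta^2)\big)
\]
for all $|l|\le l_0$ and $|\theta|\le\pi$. Let $\mathsf{g}_n(t)\coloneqq|G_n(t,0)|_p$. Cauchy's formula on $|z|=\ee^l$ gives
\[
\mathsf{g}_n(t)\le C(1+t)^{-1/2}\exp\big(l(t/h-n)+Cl^2t\big).
\]
We choose $l=\pm l_0/\sqrt{1+t}$, with the sign of $n-t/h$, and obtain
\[
\mathsf{g}_n(t)\le\frac{C}{\sqrt{1+t}}\,\ee^{-l_0|\chi|},\qquad\chi\coloneqq\frac{t/h-n}{\sqrt{1+t}} .
\]
The sum over $n$ is bounded by two geometric series. The integral over $t$ is bounded by substituting $\chi$, since $\partial\chi/\partial t\ge1/(2h\sqrt{1+t})$. This proves
\begin{equation}\label{eq:schur}
\sup_t\sum_{n\ge0}\mathsf{g}_n(t)<\infty,\qquad\sup_n\int_0^\infty\mathsf{g}_n(t)\dd t<\infty .
\end{equation}

\emph{Step 3: the gain bound.} By \eqref{eq:green} and Minkowski's inequality,
\[
|y_i(t)|_p\le\sum_{k\le i}\mathsf{g}_{i-k}(t)|y_k(0)|+|F_w|(\mathsf{g}_{i-1}*|w|)(t).
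\]
Let $q\in[1,\infty)$. By H\"older's inequality and \eqref{eq:schur}, the $q$-th power of the sum is at most $C\sum_k\mathsf{g}_{i-k}(t)|y_k(0)|^q$. We integrate in time and apply Young's inequality to the convolution, which gives
\begin{equation}\label{eq:mixed}
\Big(\int_0^T|y_i(t)|_p^q\dd t\Big)^{1/q}\le C\big(|\mathbf{y}(0)|_{\ell_q}+\norm{w}_{\EL_q[0,T]}\big).
\end{equation}
The choice $q=p$ is \eqref{eq:strong}. It implies \eqref{eq:ss} by Jensen's inequality and the monotonicity of $\ell_p$ norms.

\emph{Step 4: gains control the modes.} Now let $p\in[1,\infty]$ be arbitrary. We claim that, for $z\in\DD$ with $|z|g_p<1$,
\begin{equation}\label{eq:claim}
\begin{cases}
\sigma_p(z)<0&\text{if }p<\infty,\\
\sigma_q(z)\le0\text{ for all }q<\infty&\text{if }p=\infty.
\end{cases}
\end{equation}
Take $\mathbf{y}(0)=0$, $v_0(t)=t^3(1-t)^3$ on $[0,1]$, $v_0=0$ afterwards, and $u_0=\tau\ddot v_0+\dot v_0$. By \eqref{eq:green},
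\[
Y(t)\coloneqq\sum_{i\ge1}z^{i-1}y_i(t)=\int_0^t\Phi_z(t,s)F_ww(s)\dd s .
\]
Lemma \ref{lem:avg} and \eqref{eq:hold} give $\norm{Y}_p\le3\norm{w}_p\sum_i|z|^{i-1}\gamma_{p,i}<\infty$. Consider the subspace $\mathcal{V}\coloneqq\{y\in\CC^5:\norm{\Phi_zy}_p<\infty\}$. For $t\ge1$ we have $Y(t)=\Phi_z(t,1)Y(1)$ with independent factors. By Fubini's theorem, $Y(1)\in\mathcal{V}$ almost surely.

Let $Y^0$ be the path of $Y$ when there is no arrival, and $e^0$ its last component. Then $Y^0(1)\in\mathcal{V}$. If $[0,1]$ contains exactly one arrival, at time $s$, then
\[
Y(1)=Y^0(1)-e^0(s)\ee^{F(z)(1-s)}\bb .
\]
So $e^0(s)\ee^{F(z)(1-s)}\bb\in\mathcal{V}$ for almost all $s\in[0,1]$. Now $e^0(s)=-3\tau s^2/h+O(s^3)$ is non-zero for small $s>0$. The analytic curve $s\mapsto\ee^{F(z)(1-s)}\bb$ therefore lies in $\mathcal{V}$ for all $s$, and $s=1$ gives $\bb\in\mathcal{V}$. By Lemma \ref{lem:basic}(c), $\norm{\Phi_z}_p<\infty$, and \eqref{eq:claim} follows.

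\emph{Step 5: the growth rate.} Let $p>p^*$. Suppose first that $p=\infty$. If $g_\infty\le1$, then \eqref{eq:claim} and Lemma \ref{lem:strict} give $p^*=\infty$, a contradiction.

Now let $p<\infty$. By Lemma \ref{lem:strict}, $\sigma_p$ is positive somewhere in $\DD$, so $r_p<1$. By \eqref{eq:claim}, $r_p\ge\min\{1,1/g_p\}>0$. Hence $g_p\ge1/r_p>1$. Conversely, for $0<r<r_p$, Lemma \ref{lem:basic}(a) on the circle $|z|=r$ and Cauchy's formula give $|G_n(t,0)|_p\le Cr^{-n}\ee^{-ct}$. Young's inequality then gives $\gamma_{p,i}\le Cr^{-i}$, so $g_p\le1/r_p$.\qed

\subsection{Proof of Theorem \ref{th:two}}\label{app:two}
\emph{Step 1: a test for each mode.} Let $m(t)$ be the number of arrivals in $[0,t]$ minus $\mu t$, and let $\bar\Phi_z(t)\coloneqq\exp\big(t(F(z)-\mu\bb\bb^\top)\big)$. Every solution of $\PP_z$ satisfies
\begin{equation}\label{eq:mart}
y(t)=\bar\Phi_z(t)y(0)-\int_0^t\bar\Phi_z(t-s)\bb\,e(s^-)\dd m(s).
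\end{equation}
Since $m$ is a martingale, $\bar\Phi_z=\E\Phi_z$. By \eqref{eq:UQ}, the function $f_z\coloneqq\bb^\top\bar\Phi_z\bb$ is the impulse response of $T_z$. The It\^o isometry gives
\[
\E|e^z|^2=|f_z|^2+\mu|f_z|^2*\E|e^z|^2 .
\]
Integrating in time shows that $\norm{e^z}_2<\infty$ if and only if $\mu\norm{f_z}_2^2<1$. This is the classical test for multiplicative noise \cite{willems}. By Lemma \ref{lem:basic}(c), for $z\in\DD$,
\begin{equation}\label{eq:test}
\sigma_2(z)<0\iff\mu\norm{f_z}_2^2<1 .
\end{equation}
String stability gives $g_2\le1$, and then $\rho\le1$ by \eqref{eq:claim} and \eqref{eq:test}.

\emph{Step 2: the mean.} From now on let $\rho\le1$. By Fatou's lemma, $\mu\norm{f_z}_2^2\le1$ on $\TT$ as well. We have $f_0(t)=\ee^{-\mu t}$, so $\mu\norm{f_0}_2^2=1/2$. Suppose that $\mu\norm{f_{z_0}}_2^2=1$ for some $z_0\in\DD$. The holomorphic function $z\mapsto\mu\int_0^\infty f_z\overline{f_{z_0}}\dd t$ would have modulus at most $1$ on $\DD$, equal $1$ at $z_0$, and have modulus at most $1/\sqrt2$ at $0$. This contradicts the maximum principle.

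Hence $\sigma_2<0$ on $\DD$, and Lemma \ref{lem:strict} gives \eqref{eq:C} for $p=1$. We may therefore use Steps 1--3 of Appendix \ref{app:main} with $p=1$. By causality it suffices to treat $T=\infty$. Put $B\coloneqq|\mathbf{y}(0)|_{\ell_2}+\norm{w}_2$. Then \eqref{eq:mixed} with $q=2$ yields $\norm{\E y_i}_2\le CB$.

On $\TT$ we have $\nu=-|\eps|^2/(4h)$. Also, $e=\psi_4$, and the initial state $\bb$ has $d(0)=0$. Using \eqref{eq:local} near $z=1$ and Lemma \ref{lem:basic}(a) elsewhere, we get
\begin{equation}\label{eq:unif}
\sup_{z\in\TT}\big(\norm{\bar\Phi_z\bb}_2+\norm{\bb^\top\bar\Phi_z}_2+\norm{\bb^\top\bar\Phi_z}_1\big)<\infty .
\end{equation}
By \eqref{eq:green}, the generating function of the mean errors is
\[
\sum_iz^{i-1}\E e_i=\bb^\top\bar\Phi_z\sum_iz^{i-1}y_i(0)+(\bb^\top\bar\Phi_zF_w)*w .
\]
Parseval's identity on $\TT$ and \eqref{eq:unif} now give
\begin{equation}\label{eq:trace}
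\sum_i\norm{\E e_i}_2^2\le CB^2 .
\end{equation}

\emph{Step 3: the variance.} This step adapts the proof of Littlewood's subordination principle, in the positive-kernel form of \cite{jury}. Fix a vehicle $n$, let $\mathbf{e}\coloneqq(e_1,\dots,e_n)$, and set
\[
\Pi\coloneqq\int_0^\infty\E\{\mathbf{e}\mathbf{e}^\top\}\dd t,\qquad\Pi_0\coloneqq\int_0^\infty\E\mathbf{e}\,\E\mathbf{e}^\top\dd t .
\]
Both are finite by Appendix \ref{app:pre}. To a power series in $z$ we associate the $n\times n$ lower triangular Toeplitz matrix of its first $n$ coefficients. Such matrices commute with each other. Let $\Theta_t$ be the one associated with $f_z(t)$, and $\Lambda_{k,t}$ the one associated with the $k$-th component of $\bar\Phi_z(t)\bb$. The counterpart of \eqref{eq:mart} for $\PP$ gives $\mathbf{e}(t)=\E\mathbf{e}(t)-\int_0^t\Theta_{t-s}\mathbf{e}(s^-)\dd m(s)$, and likewise for the other components. By the It\^o isometry,
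\begin{align}
\Pi&=\Pi_0+\mu\int_0^\infty\Theta_t\Pi\Theta_t^\top\dd t,\label{eq:Pi}\\
\norm{y_n-\E y_n}_2^2&=\mu\sum_{k=1}^5\int_0^\infty(\Lambda_{k,t}\Pi\Lambda_{k,t}^\top)_{nn}\dd t .\label{eq:var}
\end{align}
Define
\[
\Delta\coloneqq I-\mu\!\int_0^\infty\!\Theta_t^\top\Theta_t\dd t,\quad\Xi\coloneqq I-\mu\!\int_0^\infty\! f_0(t)\Theta_t\dd t .
\]
Parseval's identity and the bound $\mu\norm{f_z}_2^2\le1$ on $\TT$ give $\Delta\succeq0$. The Cauchy--Schwarz inequality then gives $|I-\Xi|\le1/\sqrt2$, so $|\Xi^{-1}|^2\le12$.

Let $\mathbf{c}$ be the last unit vector of $\mathbb{R}^n$. Since $\Theta_t\mathbf{c}=f_0(t)\mathbf{c}$, we have $\mathbf{c}^\top\Delta=\mathbf{c}^\top\Xi$ and $\mathbf{c}^\top\Delta\mathbf{c}=1/2$. The Cauchy--Schwarz inequality for the form $\Delta$ thus yields $\Delta\succeq2\,\Xi^\top\mathbf{c}\mathbf{c}^\top\Xi$. Let $\Lambda$ be any real lower triangular Toeplitz matrix, and $M\coloneqq\Xi^{-1}\Lambda$. As $M$ commutes with $\Theta_t$, \eqref{eq:Pi} gives
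\begin{align*}
2(\Lambda\Pi\Lambda^\top)_{nn}&\le\tr(\Delta M\Pi M^\top)\\
&=\tr(M\Pi_0M^\top)\le12\tr(\Lambda\Pi_0\Lambda^\top).
\end{align*}
We insert this in \eqref{eq:var} and use Parseval's identity once more:
\[
\norm{y_n-\E y_n}_2^2\le6\mu\sup_{z\in\TT}\norm{\bar\Phi_z\bb}_2^2\,\tr\Pi_0\le CB^2 ,
\]
by \eqref{eq:unif} and \eqref{eq:trace}. Together with Step 2, this proves \eqref{eq:strong} for $p=2$.\qed

\subsection{Proof of Theorem \ref{th:rate}}\label{app:rate}
By Theorem \ref{th:main}$(i)$ and Lemma \ref{lem:basic}(c), for $(i)$ and $(ii)$ it suffices to bound $\norm{e^z}_{p,T}$ uniformly in $T$, for each $z\in\TT$. These norms are finite for finite $T$. With $\eps=z-1$,
\begin{equation}\label{eq:split}
U_z=z\,\frac{\tau s+1}{D}\Big(\frac sh+\frac{\eps}{h^2}+\frac{\eps^2}{h^2(hs-\eps)}\Big).
\end{equation}
On $\TT$ we have $\re\eps=-|\eps|^2/2$ and $|\eps|\le2$. Each of the last two terms in the bracket therefore has an impulse response of total mass at most $2/h^2$. Young's inequality gives
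\begin{align}
\norm{u^z}_{p,T}&\le(\kappa_1/h+4\kappa_0/h^2)\norm{e^z}_{p,T},\label{eq:ug}\\
\norm{\dot u^z}_{p,T}&\le(\kappa_2/h+4\kappa_1/h^2)\norm{e^z}_{p,T}.\label{eq:dug}
\end{align}

$(i)$ The quantity $|e^z|^p$ starts at $1$, grows at a rate at most $p|e^z|^{p-1}|\dot u^z|$ between arrivals, and is reset to zero at rate $\mu$. Taking expectations and using H\"older's inequality,
\begin{equation}\label{eq:energy}
\mu\norm{e^z}_{p,T}^p\le1+p\norm{e^z}_{p,T}^{p-1}\norm{\dot u^z}_{p,T}.
\end{equation}
The required bound follows from \eqref{eq:dug} and \eqref{eq:suff}.

$(ii)$ By \eqref{eq:hold}, $\norm{e^z}_{p,T}\le\mu^{-1/p}+2\norm{u^z}_{p,T}$, and we conclude by \eqref{eq:ug}. For $p=2$ the factor in \eqref{eq:ug} can be replaced by $\sup_\omega|U_z(j\omega)|$, which is at most the left side of \eqref{eq:free}.

$(iii)$ By \eqref{eq:claim}, $\sigma_q\le0$ on $\DD$ for every finite $q\in[1,p]$. Let $R(s)\coloneqq sS(s)/(s+\mu)$ and $\Gamma\coloneqq(1-R)/H$. Then
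\begin{equation}\label{eq:W}
T_z=\frac{W_z}{s+\mu},\qquad W_z\coloneqq\frac{H-z}{H-z(1-R)}=\frac{H-z}{H(1-z\Gamma)} .
\end{equation}
If $|\Gamma(s)|>1$ for some $s$ with $\re s>0$, then $z=1/\Gamma(s)$ lies in $\DD$ and $T_z$ has a pole at $s$. As $f_z=\E e^z$, this would give $\sigma_1(z)>0$. Hence $|\Gamma|\le1$ in the closed right half-plane. At $s=j\omega$, direct expansion gives
\begin{equation}\label{eq:R}
|1-R|^2=1+\omega^2\,\frac{2\mu\im S/\omega+|1-S|^2-1}{\mu^2+\omega^2},
\end{equation}
so $|\Gamma(j\omega)|\le1$ is \eqref{eq:mean}.

Next, at $s=j\omega$,
\[
|HD|^2-|k_p+k_ds|^2=k_p(k_ph^2-2)\omega^2+O(\omega^4).
\]
If $k_ph^2<2$, the open set in the definition of $\beta$ meets the imaginary axis, so $\beta>0$. Take $s$ in that set with $\re s>0$, and put $z\coloneqq H(s)D(s)/(k_p+k_ds)\in\DD$. By \eqref{eq:mode}, the vector with $v=1$, $a=s$, $u=-e=s(\tau s+1)$ and $\xi=(z-H(s))/s$ is an eigenvector of $F(z)$ with eigenvalue $s$. Now \eqref{eq:outage} gives $0\ge\sigma_q(z)\ge\re s-\mu/q$. Hence $\mu\ge q\beta$ for every finite $q\in[1,p]$.\qed

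\subsection{Proof of Theorem \ref{th:small}}\label{app:small}
$(i)$ We show that \eqref{eq:mean} fails. Choose $\omega_1$ with $2\im S(j\omega_1)/\omega_1>\eta$. Since $h^2\mu^2\le\eta\mu$, there is $\mu_0$ such that \eqref{eq:mean} fails at $\omega_1$ whenever $h\le1$ and $\mu\ge\mu_0$. Next, $|1-S(j\omega)|^2=1+2\omega^2/k_p+O(\omega^4)$, so we can choose $\omega_2>0$ with $|1-S(j\omega_2)|>1$. As $\im S(j\omega_2)>0$, \eqref{eq:mean} fails at $\omega_2$ for all $\mu\le\mu_0$ once $h$ is small.

$(ii)$ We verify \eqref{eq:C}, and may assume $p\ge2$ by monotonicity. Let $z\in\TT$. In this proof, constants do not depend on $z$, on $h\le h_0\le1$, or on $\mu\ge\eta/h^2$.

We first bound $W_z$. By \eqref{eq:R}, at $s=j\omega$,
\[
|1-R|^2\le1+h^2\omega^2(\eta^*/\eta+Ch^2)\le1+(1-c)h^2\omega^2
\]
if $h_0$ is small. Consequently,
\[
|H-z(1-R)|\ge|H|-|1-R|\ge\frac{ch^2\omega^2}{2(1+|\omega|)} .
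\]
Since $|S(j\omega)|\le C\min\{\omega^2,1\}$, we also have $|R|\le Ch^2\omega^2/(1+|\omega|)$. Thus $W_z=1-zR/(H-z(1-R))$ is bounded by $C$ on the imaginary axis. The function $\Gamma$ is stable, strictly proper and bounded by $1$ on that axis, so $|\Gamma|<1$ for $\re s>0$. By \eqref{eq:W}, $W_z$ is stable and $\norm{W_z}_{\mathcal{H}_\infty}\le C$.

Let $\phi$ and $\chi$ be the impulse responses of $Q_z/(s+\mu)$ and $Q_zT_z$. By \eqref{eq:split}, $Q_z-z/h$ has an impulse response whose $\EL_2$ and $\EL_\infty$ norms are at most $C/h^2\le C\mu$. Using also $1/h\le C\sqrt\mu$, we get $\norm{\phi}_2\le C$ and $\norm{\phi}_\infty\le C\sqrt\mu$. Since $Q_zT_z=W_zQ_z/(s+\mu)$, it follows that $\norm{\chi}_2\le C$. The identity $\chi=\phi-\phi*\chi$ gives $\norm{\chi}_\infty\le C\sqrt\mu$. By interpolation, $\norm{\chi}_p\le C\mu^{1/2-1/p}$.

As $\dot u$ is a linear function of the state, \eqref{eq:mart} gives
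\[
\dot u^z(t)=\chi(t)-\int_0^t\chi(t-s)e^z(s^-)\dd m(s).
\]
Kunita's inequality \cite[Theorem 4.4.23]{applebaum} states that, for $p\ge2$ and a bounded predictable process $X$,
\[
\E\Big|\int_0^t\! X\dd m\Big|^p\le C_p\,\E\Big\{\Big(\mu\!\int_0^t\!|X|^2\dd s\Big)^{\frac p2}+\mu\!\int_0^t\!|X|^p\dd s\Big\},
\]
where $C_p$ depends only on $p$. We apply it for each fixed $t$, integrate over $[0,T]$, and use Young's inequality on each sample path:
\begin{align*}
\norm{\dot u^z}_{p,T}&\le\norm{\chi}_p+C\big(\sqrt\mu\norm{\chi}_2+\mu^{1/p}\norm{\chi}_p\big)\norm{e^z}_{p,T}\\
&\le\norm{\chi}_p+C\sqrt\mu\norm{e^z}_{p,T}.
\end{align*}
Substituting in \eqref{eq:energy},
\[
(\mu-C\sqrt\mu)\norm{e^z}_{p,T}^p\le1+p\norm{\chi}_p\norm{e^z}_{p,T}^{p-1}.
\]
If $h_0$ is small, then $\mu>C\sqrt\mu$, and so $\norm{e^z}_p<\infty$. Lemma \ref{lem:basic}(c) gives \eqref{eq:C}, and Theorem \ref{th:main}$(i)$ completes the proof.\qed

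\end{document}
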